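# The Evidence Ratio Is a p-Value: Null Laws and a Calibrated Cutoff for Automatic Relevance Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic relevance determination (ARD) fits one Gaussian-process lengthscale per input by maximizing the evidence, but gives no error rate for the decision to keep an input. We derive its null distribution for a smooth, nonrandom regression function. The signal variance, noise variance and all lengthscales are fitted, and none is assumed to converge. Along an irrelevant input that is independent of the others, the evidence is asymptotically the likelihood of a single variance component, that of the derivative process. It follows that the global ARD fit retains each such input with asymptotic probability at least $0.317$. It also follows that ARD has a universal cutoff: keeping an input only if optimizing its lengthscale multiplies the evidence by $1/\alpha$ has asymptotic level at most $\alpha$. A second cutoff, computed from the fitted kernel matrix, is asymptotically exact. The universal cutoff rests on a sharp finite-sample inequality for likelihood ratios maximized along increasing covariance paths. The same argument shows that the restricted likelihood ratio statistic for one variance component is dominated by $\chi^2_2$ in every design. For dependent inputs we show that the ordinary evidence can fail, while a restricted evidence remains valid.

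## 1 Introduction

Gaussian-process (GP) regression with ARD gives input $j$ an inverse squared lengthscale $\theta_j\ge0$ and chooses these parameters by maximizing the marginal likelihood, or *evidence* (Neal, 1996; Rasmussen and Williams, 2006). The analyst must then decide which fitted values count as zero. Two things are missing.

**1. A null distribution.** The null value $\theta_j=0$ lies on the boundary. The regression function is not a draw from the prior, so the evidence is a misspecified likelihood. The remaining hyperparameters may drift to zero or infinity. Classical likelihood theory does not cover this combination.

**2. A cutoff.** Without a null distribution, thresholds are set by inspection or by adding artificial inputs. Cai (2026a) therefore leaves the evidence aside and bootstraps the derivative sensitivity $\nu_j=\mathbb E\{(\partial_jf)^2\}$.

We show that the evidence itself can be calibrated.

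**Contributions.**

- **Maximizing over a variance parameter needs no correction (§4.2).** Along any increasing path of Gaussian covariances, the maximized likelihood ratio exceeds $k$ with null probability at most $1/k$. The bound is sharp, and it also holds for a variance component with unknown noise level.
- **The null law of ARD (§4.3).** We expand the evidence uniformly over polynomially wide ranges of the hyperparameters.
- **Calibration and retention (§4.4).** The reciprocal evidence ratio is an asymptotically valid p-value, and a spectral version is exact. ARD removes all of $|J|$ independent irrelevant inputs with probability at most $0.683^{|J|}+o(1)$. A Wilks theorem holds when polynomials approximate $f$ no faster than geometrically.
- **Dependent inputs and error control (§4.5).** A restricted evidence ratio has a finite-sample guarantee in every design. The resulting selection rules control family-wise error and false discovery rate uniformly over a smoothness ball, with no lower bound on the nonzero effects.

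**Relation to derivative-process sensitivity.** The bootstrap argument of Cai (2026a) treats the fitted hyperparameters as effectively fixed. Theorem 2 shows that, at a null input, the fitted $\theta_j$ is driven by the same noise components as the estimated derivative. Our calibration accounts for this fitting, and uses no result of that paper.

## 2 Related Work

**Relevance in GPs.** Cai (2026b) surveys ARD and its open asymptotic questions. Linkletter et al. (2006) calibrate against an added inert input. Jiang and Tokdar (2021) prove selection consistency for a hierarchical prior. In linear models, pruning by the evidence was analysed by Faul and Tipping (2002) and Aravkin et al. (2014); our constant $0.317$ is the value for a single linear feature. Frequentist work on fitted GP hyperparameters concerns contraction, coverage and the size of the estimates (Rousseau and Szabó, 2017; Hadji and Szabó, 2021; Pramanick and Karvonen, 2026). We know of no earlier null law for kernel ARD with fitted hyperparameters.

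**Variance components.** Liu, Lin and Ghosh (2007) treat kernel machines as mixed models. Maity and Lin (2011) test one input by a score test on a kernel parameter, which is the closest earlier idea to ours. The classical boundary approximation is an equal mixture of zero and $\chi^2_1$ (Self and Liang, 1987). Crainiceanu and Ruppert (2004) showed that it can be poor and derived exact spectral null laws. Our reference law is the known-variance form of theirs, and Theorem 1 bounds these laws uniformly in the spectrum.

**Maximal inequalities.** Ville's inequality gives the bound $1/k$ for nonnegative martingales of mean one. Ming et al. (2026) prove the same bound for an optimized product of e-values, using demimartingales (Newman and Wright, 1982). Our proof is a first-passage argument of that kind, with the monotonicity supplied by Anderson's (1955) inequality.

## 3 Method

**Setup.** We observe $y_i=f(x_i)+\varepsilon_i$ with $x_i\in[-1,1]^D$, for $i\le n$. For $\omega=(\eta,\sigma^2,\theta)$ let
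$$k_\omega=\eta\,c_\theta,\qquad c_\theta(x,x')=\exp\Big\{-\tfrac12\sum_j\theta_j(x_j-x_j')^2\Big\}.$$
Write $K_\omega$ for the kernel matrix and $\Sigma_\omega=\sigma^2I+K_\omega$. Up to a constant, twice the log evidence is
$$\mathcal E(\omega)=-y^\top\Sigma_\omega^{-1}y-\log\det\Sigma_\omega .$$
An *ARD fit* is a global maximizer of $\mathcal E$ over
$$\Omega_n=\{n^{-\kappa}\le\eta\le n^A,\quad C_0^{-1}\le\sigma^2\le C_0,\quad 0\le\theta_j\le n^\kappa\}.$$

**The evidence ratio.** We start from hyperparameters $\tilde\omega$ obtained in either of two ways.

- A *constrained fit* maximizes $\mathcal E$ on the same data with the tested inputs removed, that is, with their $\theta_j$ set to zero.
- A *pilot fit* is an ARD fit on an independent sample of size $n'\in[n/\log n,\,n]$. One pilot fit serves all inputs.

Ties are broken measurably, using only the data that enter the fit. Let $\tilde\omega[t]$ be $\tilde\omega$ with $\theta_j$ replaced by $t$. A line search gives
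$$\Lambda_j=\max_{0\le t\le n^\kappa}\mathcal E(\tilde\omega[t])-\mathcal E(\tilde\omega[0]),\qquad p_j=e^{-\Lambda_j/2}.\tag{1}$$
Thus $p_j$ is the evidence without input $j$ divided by the best evidence with it.

**The reference law.** For a matrix $T\succeq0$ and a standard normal vector $\xi$, define
$$F_T(h;\xi)=\xi^\top hT(I+hT)^{-1}\xi-\log\det(I+hT),\qquad \Lambda(T;\xi)=\sup_{h\ge0}F_T(h;\xi).$$
The tail $S_T(t)=\mathbb P\{\Lambda(T;\xi)\ge t\}$ depends only on the nonzero eigenvalues of $T$, up to a common scale. The *spectral p-value* is
$$p_j^*=S_{K_{\tilde\omega}}(\Lambda_j).$$
It can be simulated from one eigendecomposition, without refitting.

**The restricted evidence ratio.** For $w\in\mathbb R^r$ and $G\succeq0$ put
$$R_h=\det(I+hG)^{-1/2}\left(\frac{w^\top(I+hG)^{-1}w}{w^\top w}\right)^{-r/2}.\tag{2}$$
This is the likelihood ratio of $N(0,\sigma^2(I+hG))$ to $N(0,\sigma^2I)$ with $\sigma^2$ profiled out. Let $\mathcal V_j\subsetneq\mathbb R^n$ be spanned by evaluations of functions of the inputs other than $j$. Let the columns of $U$ be an orthonormal basis of its complement. Given a kernel matrix $K$, take $w=U^\top y$ and $G=U^\top KU$, and set
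$$p_j^R=1\big/\sup_{h\ge0}R_h .$$

## 4 Theory: Calibrated Evidence

Proofs are in Appendix A.

### 4.1 Setup and assumptions

**Assumption 1.** The constants $D$, $A>0$, $C_0$ and $0<\kappa\le\kappa_0/D$ are fixed, where $\kappa_0$ is a small absolute constant.

- (A1) The $x_i$ are i.i.d. with a density between $C_0^{-1}$ and $C_0$ on $[-1,1]^D$. The errors are i.i.d. $N(0,\sigma_0^2)$, independent of the inputs, with $\sigma_0^2\in[C_0^{-1},C_0]$.
- (A2) $\|f\|_{C^s}\le C_0$ for a fixed integer $s\ge2/\kappa$.

The function, density and noise level may change with $n$. Our limits are therefore uniform over this class, except in Theorem 3(iv).

An input is *null* if $\nu_j=0$, so that $f$ does not depend on it. It is *inert* if it is null and independent of the vector of other inputs. Planted noise inputs are inert, as are the null inputs of a product design. The remaining inputs may be dependent.

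### 4.2 A finite-sample inequality

**Theorem 1 (Maximized likelihood ratios).**

(a) Let $(\Sigma_t)_{t\ge0}$ be a continuous path of positive definite matrices, nondecreasing in the Loewner order. Let $Z_t$ be the likelihood ratio of $N(0,\Sigma_t)$ to $N(0,\Sigma_0)$. Under $N(0,\Sigma_0)$, for all $t_0\ge0$ and $k>0$,
$$\mathbb P\Big(\sup_{t\ge t_0}Z_t\ge k\Big)\le\mathbb E\min(1,Z_{t_0}/k)\le 1/k .$$

(b) If $w\sim N(0,\sigma^2I_r)$, then $\mathbb P(\sup_{h\ge0}R_h\ge k)\le1/k$ for every $r$ and $G\succeq0$.

(c) Fix $k>1$. The supremum over paths of the probability in (a) equals $1/k$. The supremum over $(r,G)$ of the probability in (b) is at least $\mathbb P\{|N(0,1)|<1/(k\sqrt e)\}$.

Part (a) gives $S_T(t)\le e^{-t/2}$ for every $T$, so $p_j^*\le p_j$. Part (b) says that the restricted likelihood ratio statistic for one variance component is always stochastically smaller than $\chi^2_2$. The lower bound in (c) is of order $1/k$. Hence neither $\chi^2_1$ nor the Self–Liang mixture is a universal bound when the noise level is unknown.

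### 4.3 The evidence near an inert input

Put $m=\lceil15n^\kappa\rceil$ and $N=m^D$. Write $\|\cdot\|$ for the $L^2$ norm under the input law, and $\|\cdot\|_\omega$ for the norm of the reproducing kernel Hilbert space $\mathcal H_\omega$ of $k_\omega$. Call $\omega$ *adequate* if $|\sigma^2-\sigma_0^2|\le n^{-1/3}$ and some $g\in\mathcal H_\omega$ satisfies
$$n\|f-g\|^2+\|g\|_\omega^2\le N^2 .$$

**Lemma 1 (Fits are adequate).** Under Assumption 1, with probability tending to one, every ARD fit, every fit with a set of null inputs removed, and the pilot fit are adequate.

Fix a set $J$ of null inputs. Write $x=(u,z)$ with $z=x_J$, and correspondingly $\theta=(\tau,\theta_J)$. Put $v_j=\operatorname{Var}(z_j)$, and let $\omega^0$ be $\omega$ with $\theta_J=0$. Let $e(u)$ list an orthonormal basis of the polynomials in $u$ of degree less than $m$ in each coordinate. With $u'$ an independent copy of $u$, set
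$$T_\tau=\mathbb E\{e(u)\,c_\tau(u,u')\,e(u')^\top\}.$$
This matrix represents the integral operator of $c_\tau$, with error smaller than every power of $1/n$.

**Theorem 2 (Uniform expansion).** Suppose Assumption 1 holds and the inputs in $J$ are inert. On an enlarged probability space there are independent standard normal vectors $\xi_j$, $j\in J$, independent of $(u_i,y_i)_{i\le n}$ and of the pilot sample, with the following properties. Both hold uniformly over $\omega\in\Omega_n$ with $\omega^0$ adequate.

(i) If $\max_{j\in J}\eta\theta_j\le n^{-2/3}$, then
$$\mathcal E(\omega)-\mathcal E(\omega^0)=\sum_{j\in J}F_{T_\tau}(h_j;\xi_j)+o_P(1),\qquad h_j=\frac{n\,v_j\,\eta\theta_j}{\sigma_0^2}.$$

(ii) If $\max_{j\in J}\eta\theta_j\ge n^{-3/4}$, then $\mathcal E(\omega)-\mathcal E(\omega^0)\le-c\log n$ with probability tending to one, for a constant $c>0$.

The evidence sees $\theta_j$ through $\eta\theta_j$, which is the prior variance of $\partial_jf$.

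### 4.4 Null law, calibration and retention

Let $\pi_*=\mathbb P(\chi_1^2>1)=0.3173\ldots$

**Theorem 3 (Null law of ARD).** Suppose Assumption 1 holds and the inputs in $J$ are inert. Let $\tilde\omega$ be the pilot fit, or the fit with the inputs in $J$ removed. Then, for $j\in J$:

(i) (law) $\Lambda_j=\Lambda(T_{\tilde\tau};\xi_j)+o_P(1)$, where the standard normal vectors $\xi_j$ are independent of each other and of $\tilde\tau$.

(ii) (level) $\limsup\mathbb P(p_j\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$, and $\mathbb P(p_j^*\le\alpha)\to\alpha$ for all $\alpha\in(0,\pi_*)$.

(iii) (retention) With probability at least $\pi_*-o(1)$, every ARD fit has $\hat\theta_j>0$. The probability that some ARD fit has $\hat\theta_J=0$ is at most $(1-\pi_*)^{|J|}+o(1)$.

(iv) (Wilks) Let $f$ be fixed. Let $d_r$ be its Lebesgue $L^2$ distance from the polynomials of degree less than $r$ in each coordinate. If $\liminf_r d_r^{1/r}>0$, then $(\Lambda_j)_{j\in J}$ converges in law to independent copies of $\max\{N(0,1),0\}^2$.

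The condition in (iv) holds, for example, for $f(x)=1/(2-x_1)$. Parts (i)–(iii) do not require knowing whether it holds.

### 4.5 Dependent inputs and error control

Independence cannot be dropped from Theorem 3. A null input can act as a proxy for a part of $f$ that is too costly to fit directly.

**Proposition 1 (Failure under dependence).** Let $D=2$ and $C_0\ge8$. There is a sequence of models satisfying Assumption 1 in which input 2 is null, yet the constrained fit gives $\Lambda_2\to\infty$ in probability.

The restricted evidence removes this effect by projection.

**Theorem 4 (Every design).** Fix any $n$, $D$, design and function $f$, and let the errors be i.i.d. $N(0,\sigma_0^2)$. Let $\mathcal V_j$ be chosen without the responses. Let $K\succeq0$ be any function of the design, a pilot sample, the projection of $y$ on $\mathcal V_j$, and the Euclidean norm $|w|$. Then
$$\mathbb P(p_j^R\le\alpha)\le\Phi\big(\Phi^{-1}(\alpha)+|U^\top f|/\sigma_0\big),$$
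where $\Phi$ is the normal distribution function and $f$ stands for $(f(x_i))_{i\le n}$.

For fixed $D$ and a null input, piecewise polynomials of dimension about $n/2$ give $|U^\top f|=O(n^{1/2-s/(D-1)})$. Asymptotic validity then needs only $s>(D-1)/2$. In the next result, $\mathcal V_j$ consists of the polynomials of degree less than $m$ in each other input, and $K=K_{\tilde\omega}$.

**Corollary 1 (Selection).** Suppose Assumption 1 holds, and use the pilot fit. Use the p-values $p_j^R$; if all null inputs are inert, $p_j$ or $p_j^*$ may be used instead. At any level $\alpha\in(0,\pi_*)$:

- Holm's procedure has family-wise error at most $\alpha+o(1)$;
- the Benjamini–Yekutieli procedure has false discovery rate at most $\alpha+o(1)$;
- with probability tending to one, both select every input with $\nu_j\ge n^{-1+4\kappa D}$.

### 4.6 Proof ideas

For small $\theta_j$, a draw from the prior is approximately $g_0(u)+z_jg_1(u)$, where the derivative process $g_1$ has covariance $\eta\theta_jc_\tau$. After centring an inert $z_j$, the second term is nearly orthogonal to every function of $u$. It therefore meets only noise, and the evidence splits.

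For larger $\theta_j$, averaging a fitted function over $z_j$ does not increase its norm or its population error. The gain in fit is then at most of the order of the effective dimension. The log determinant grows by that dimension times $\log n$.

The squared-exponential covariance is not itself increasing in $\theta_j$. Theorem 2 reduces it to an increasing path, and Theorem 1 then applies.

## 5 Discussion and Limitations

Theorems 2 and 3 assume fixed $D$, Gaussian noise, the squared-exponential kernel and global optimization. The required smoothness is a large multiple of $D$, which we have not optimized. Statistic (1) holds the other hyperparameters at $\tilde\omega$; we do not claim the same law when they are all re-optimized in the numerator. We report no experiments.

The universal cutoff is conservative. At $\alpha=0.05$ it requires $\Lambda_j\ge5.99$, against $2.71$ in the Wilks regime. The spectral p-value removes this loss. We do not know whether $S_T(t)\le\frac12\mathbb P(\chi^2_1\ge t)$ for all $T$ and $t>0$, which would make the Wilks cutoff valid in every regime.

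## 6 Conclusion

An inert input often receives a positive ARD weight, but the evidence it gains has an explicit limiting law with a universal tail bound. That gain can be reported as a p-value. Under dependence, the restricted evidence plays the same role.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

*Step 1 (first passage).* Let $P_0,\dots,P_M$ be probability laws with densities $Z_0,\dots,Z_M$ relative to $\mathbb P$. Put $E_i=\{\max_{l\le i}Z_l>k\}$, and suppose that
$$P_i(E_{i-1})\ge P_{i-1}(E_{i-1}),\qquad 1\le i\le M.\tag{3}$$
Since $Z_i>k$ on $E_i\setminus E_{i-1}$,
$$k\,\mathbb P(E_i\setminus E_{i-1})\le P_i(E_i)-P_i(E_{i-1})\le P_i(E_i)-P_{i-1}(E_{i-1}).$$
Summing gives
$$\mathbb P(E_M)\le\mathbb P(E_0)+\{1-P_0(E_0)\}/k=\mathbb E\min(1,Z_0/k).$$
For (a) and (b) it suffices to verify (3) on finite increasing grids. We then let the grids increase to a dense set, and approach $k$ from below.

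*Step 2 (part (a)).* Each $\log Z_t$ is a constant plus the quadratic form of $\frac12(\Sigma_0^{-1}-\Sigma_t^{-1})\succeq0$. Hence $E_{i-1}^c$ is convex and symmetric. Anderson's inequality says that the centred Gaussian measure of such a set is nonincreasing in the covariance. This is (3).

*Step 3 (part (b)).* Take $G=\operatorname{diag}(\lambda_l)$. Let $P_h$ be the law of $w/|w|$ when $w_l=(1+h\lambda_l)^{1/2}g_l$, with $g$ standard normal. Integrating out the radius shows that its density relative to the uniform law is $R_h$.

For fixed $t$, $R_t$ is a decreasing function of the average of $(1+t\lambda_l)^{-1}$ with weights proportional to $(1+h\lambda_l)g_l^2$. Raising $h$ multiplies these weights by a nondecreasing function of $\lambda_l$. By Chebyshev's association inequality, the average cannot increase. So every $R_t$ is nondecreasing in $h$ under this coupling, which gives (3).

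*Step 4 (part (c)).* In dimension $r=\lceil\delta^{-3}\rceil$, raise the variances from $1$ to $1+\delta$, one coordinate per unit of time. Under $\mathbb Q=N(0,(1+\delta)I)$, the increments of $\log Z$ at integer times are i.i.d. copies of $\{\delta\chi_1^2-\log(1+\delta)\}/2$. As $\delta\to0$, their sum has mean $\sim1/(4\delta)$ and variance $\sim1/(2\delta)$, and their maximum tends to zero in probability. So the first integer time $\iota$ with $Z_\iota\ge k$ is at most $r$ with $\mathbb Q$-probability tending to one, and $Z_\iota\to k$. Therefore
$$\mathbb P(\iota\le r)=\mathbb E_{\mathbb Q}[Z_\iota^{-1};\iota\le r]\to1/k.$$

For the second claim take $\sigma=1$ and $G=\operatorname{diag}(0,1,\dots,1)$. Then
$$R_h=(1+h)^{1/2}(1+hw_1^2/|w|^2)^{-r/2}.$$
If $|w_1|<1$, take $h=w_1^{-2}-1$. As $r\to\infty$, $R_h$ tends almost surely to $|w_1|^{-1}e^{(w_1^2-1)/2}\ge1/(|w_1|\sqrt e)$. Fatou's lemma completes the proof. ∎

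### A.2 Approximation and effective dimension

Constants $c,C>0$ may depend on the fixed parameters, and $n$ is large. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $O^*(r_n)$ for $O_P(N^br_n)$, uniformly in $\omega$, where $b$ is an absolute constant. Only finitely many such exponents occur. We choose $\kappa_0\le1/100$ so small that each term $O^*(n^{-1/8})$ is $o_P(1)$.

Functions are identified with their evaluation vectors, and $|\cdot|$ is the Euclidean norm. We work on the event $|y|^2+|\varepsilon|^2\le Cn$, whose probability tends to one. On it, negligible changes to a kernel matrix change $\mathcal E$ negligibly.

Put $L=\log n$ and $\rho(\theta)=\prod_j\rho(\theta_j)$, where $\rho(0)=1$ and
$$\rho(t)=1+\frac{L}{\log(eL/t)}\quad(0<t<L),\qquad\rho(t)=1+\sqrt{tL}\quad(t\ge L).$$
Let $V$ be the space of polynomials of degree less than $m$ in each coordinate. A *grid space* $\mathcal P$ is a tensor product of piecewise polynomial spaces, with $q_j$ equal pieces and degree less than $r_j$ in coordinate $j$. Its dimension is $\prod_jq_jr_j$.

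**Lemma 2.** Uniformly over $\omega\in\Omega_n$:

(a) The feature map $x\mapsto k_\omega(x,\cdot)$ is within negligible uniform distance of $V\otimes\mathcal H_\omega$.

(b) It is within $n^{-3}$ of $\mathcal P\otimes\mathcal H_\omega$, for a grid space with $\dim\mathcal P\le C\rho(\theta)$.

(c) The integral operator of $c_\theta$ under the input law has at least $c\rho(\theta)$ eigenvalues above $n^{-1/20}$.

*Proof.* In one dimension with parameter $t$, the $r$th derivative of the unit feature map has squared norm $(2r-1)!!\,t^r\le(2t)^rr!$. Taylor expansion of degree $r-1$ about the midpoints of $q$ equal pieces therefore has squared error at most
$$\{2et/(q^2r)\}^r.\tag{4}$$
For (a), take $q=1$ and $r=m$, which gives at most $e^{-m}$.

For (b), let $C'\ge15$ be large. If $t\ge L$, take $q=\lceil\sqrt{t/L}\rceil$ and $r=\lceil C'L\rceil$. If $0<t<L$, put $\beta=\log(eL/t)$ and take $q=1$, $r=\lceil C'L/\beta\rceil$; then $2et/r\le2e^2\beta e^{-\beta}/C'\le e^{-\beta/2}$. In both cases (4) is at most $n^{-C'/2}$, and $qr\le C\rho(t)$. For $t=0$ the map is constant. Taking tensor products and using $\eta\le n^A$ proves (a) and (b).

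For (c), put $b=1/(50D)$. We show that the one-dimensional operator on $L^2[-1,1]$ has at least $c\rho(t)$ eigenvalues above $cn^{-b}(1+t)^{-1/2}$. This is clear for $t=0$.

Suppose $t>bL/2$. Let $\phi$ lie in the span of the first $r=\lfloor\sqrt{2btL}/\pi\rfloor\ge c\rho(t)$ Dirichlet sine functions, extended by zero. Since $\|\phi'\|_2\le\pi r\|\phi\|_2/2$, at least three quarters of its Fourier mass lies in $[-\pi r,\pi r]$. There the spectral density of the kernel is at least $ct^{-1/2}e^{-\pi^2r^2/(2t)}\ge ct^{-1/2}n^{-b}$. The min–max principle gives the claim.

Suppose $0<t\le bL/2$. Take $r=1+\lfloor c'L/\beta\rfloor\ge c\rho(t)$ and $g(v)=e^{-tv^2/2}\sum_{l<r}a_lv^l$. Its squared Hilbert space norm is
$$\sum_la_l^2\,l!/t^l\le(L/t)^{r-1}\sum_la_l^2 .$$
The coefficients of the Legendre polynomials grow at most exponentially, so $\|g\|_2^2\ge e^{-t}C^{-r}\sum_la_l^2$. For small $c'$, the ratio of $\|g\|_2^2$ to the squared Hilbert space norm is at least $cn^{-b}$. The eigenvalues are the squared singular values of the embedding into $L^2$, so the claim follows again.

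Taking products, and using (A1), gives $c\rho(\theta)$ eigenvalues above $cn^{-bD-\kappa D/2}\ge n^{-1/20}$. ∎

We record five consequences.

*Finite rank.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $V$. By (a), $K_\omega-\Pi K_\omega\Pi$ is negligible. By (A1) and the bound for Legendre polynomials, the squares of an orthonormal basis of $V$ sum to at most $CN^2$ at every point. So $L^2$ projection onto polynomials preserves negligible uniform errors, and $c_\tau(u,u')-e(u)^\top T_\tau e(u')$ is negligible. By (c), $T_\tau$ has at least $c\rho(\tau)$ eigenvalues above $n^{-1/20}/2$, and in particular at least one.

*Empirical norms.* The same pointwise bound and Chebyshev's inequality show that the empirical Gram matrix of that basis is $I+O^*(n^{-1/2})$. Call a function *regular* if it is within $O(n^{-2})$ of $V$ in the uniform norm. By Jackson's theorem and $\kappa s\ge2$, $f$ is regular, and its approximant can be chosen free of the null inputs. By (a), elements of $\mathcal H_\omega$ with polynomially bounded norm are regular. For regular $g_1,g_2$,
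$$g_1^\top g_2=n\langle g_1,g_2\rangle+O^*(n^{-1/2})(1+\sqrt n\|g_1\|)(1+\sqrt n\|g_2\|).\tag{5}$$
Since $|\Pi\varepsilon|^2=O_P(N)$, expanding the square gives, uniformly over regular $g$,
$$\tfrac12|f-g|^2-O_P(N)\le|y-g|^2-|\varepsilon|^2\le2|f-g|^2+O_P(N).\tag{6}$$

*Noise in grid spaces.* At most $k^{2D}$ grid spaces have dimension $k$, and $\mathbb P(\chi^2_k>Mk)\le(\sqrt2e^{-M/4})^k$. A union bound, conditional on the design, gives
$$\sup_{\mathcal P}|\Pi_{\mathcal P}\varepsilon|^2/\dim\mathcal P=O_P(1),\tag{7}$$
where $\Pi_{\mathcal P}$ projects onto the evaluations of $\mathcal P$.

*The two parts of the evidence.* Write $-\mathcal E=Q+\Delta+n\log\sigma^2$, where
$$Q(\omega)=y^\top\Sigma_\omega^{-1}y=\min_g\{|y-g|^2/\sigma^2+\|g\|_\omega^2\},\qquad\Delta(\omega)=\log\det(I+K_\omega/\sigma^2).$$
The minimizer has $\|g\|_\omega^2\le Cn$, so it is regular. By (b), all but $C\rho(\theta)$ eigenvalues of $K_\omega$ sum to at most one, and each of the others is at most $n\eta$. By (c) and (5), the evaluation map on $\mathcal H_\omega$ has at least $c\rho(\theta)$ squared singular values above $n^{0.9}$, and these are eigenvalues of $K_\omega$. Hence, with probability tending to one, for all $\omega\in\Omega_n$,
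$$c\rho(\theta)L\le\Delta(\omega)\le C\rho(\theta)L\le CNL.\tag{8}$$

*Averaging.* Let the inputs in $J$ be inert. For $g\in\mathcal H_\omega$ put $\bar g(u)=\mathbb E_zg(u,z)$. Each section $g(\cdot,z)$ has $\mathcal H_{\omega^0}$-norm at most $\|g\|_\omega$. By independence, $g-\bar g$ is orthogonal to all functions of $u$. Thus
$$\|\bar g\|_{\omega^0}\le\|g\|_\omega,\qquad\|f-g\|^2=\|f-\bar g\|^2+\|g-\bar g\|^2.\tag{9}$$
In particular, $\omega^0$ is adequate whenever $\omega$ is.

### A.3 Proof of Lemma 1

Let $\omega^*$ have $\eta=1$, $\sigma^2=\sigma_0^2$, and $\theta_j=n^\kappa$ for every input that has not been removed. Extend $f$ to a compactly supported $C^s$ function of those inputs. Apply a smooth Fourier cutoff at frequency $n^{\kappa/2}$, as in van der Vaart and van Zanten (2009). The result $g^*$ satisfies $\|f-g^*\|_\infty\le Cn^{-\kappa s/2}\le C/n$. On its Fourier support the spectral density is at least $cn^{-\kappa D/2}$, so $\|g^*\|_{\omega^*}^2\le CN$.

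Let $\hat\omega$ be a fit, with minimizer $\hat g$. Put $\psi(v)=|\varepsilon|^2/v+n\log v$. From $\mathcal E(\hat\omega)\ge\mathcal E(\omega^*)$, (6) and (8),
$$\psi(\hat\sigma^2)+c\{|f-\hat g|^2+\|\hat g\|_{\hat\omega}^2\}\le\psi(\sigma_0^2)+O_P(NL).$$
On $[C_0^{-1},C_0]$, $\psi(v)$ exceeds its minimum over $(0,\infty)$ by an amount of order $n(v-|\varepsilon|^2/n)^2$. At $v=\sigma_0^2$ this is $O_P(1)$. With (5) we obtain
$$n(\hat\sigma^2-\sigma_0^2)^2+n\|f-\hat g\|^2+\|\hat g\|_{\hat\omega}^2=O_P(NL).$$
For the pilot fit, apply this at size $n'$, which gives the bound $O_P(NL^2)$ at size $n$. Both bounds are $o_P(N^2)$ and $o_P(n^{1/3})$. ∎

### A.4 Proof of Theorem 2

The kernel is stationary, so we may centre each $z_j$. Write $K_0$ and $\Sigma_0$ for the matrices at $\omega^0$, and $Z_j=\operatorname{diag}(z_{ij})$. Let $\Pi_u$ project onto the evaluations of the components of $e$. Inserting the function supplied by adequacy into the variational formula, and using (5), gives
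$$(\Pi y)^\top\Sigma_0^{-1}\Pi y=O^*(1),\qquad(\Pi_uy)^\top\Sigma_0^{-1}\Pi_uy=O^*(1).\tag{10}$$

*Step 1 (linearization).* Suppose $\max_J\eta\theta_j\le n^{-2/3}$. Put
$$K^{\rm lin}=K_0+\sum_{j\in J}\theta_jZ_jK_0Z_j,\qquad W=\exp\Big(-\tfrac12\sum_{j\in J}\theta_jZ_j^2\Big).$$
Expanding $\exp(\sum_j\theta_jz_jz_j')$ gives $K_\omega=WK^{\rm lin}W+R$. Here $R\succeq0$ by the Schur product theorem, and $\operatorname{tr}R\le Cn\eta|\theta_J|^2$.

Write $K^{\rm lin}=BB^\top$. The matrices $[WB,R^{1/2}]$ and $[B,0]$ are factors of $K_\omega$ and $K^{\rm lin}$. Their squared Frobenius distance is at most
$$Cn\eta|\theta_J|^2\le Cn^{-1/3}/\eta=O^*(n^{-1/3}).$$
Since $\sigma^2\ge C_0^{-1}$, the triangle inequality gives, for $\Sigma^{\rm lin}=\sigma^2I+K^{\rm lin}$,
$$(1-\delta)\Sigma^{\rm lin}\preceq\Sigma_\omega\preceq(1+\delta)\Sigma^{\rm lin},\qquad\delta=O^*(n^{-1/6}).$$
Up to negligible errors, both matrices preserve the range of $\Pi$ and equal $\sigma^2I$ on its complement. Their log determinants therefore differ by $O(N\delta)$. By (10) and $\Sigma^{\rm lin}\succeq\Sigma_0$, their inverse quadratic forms at $y$ differ by $O^*(n^{-1/6})$. We may thus replace $\Sigma_\omega$ by $\Sigma^{\rm lin}$.

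Let $\zeta_j=z_j/\sqrt{v_j}$, and let $\Psi$ have $i$th row $n^{-1/2}(\zeta_{ij}e(u_i)^\top)_{j\in J}$. Put $H=\operatorname{blockdiag}(h_jT_\tau)$. Up to a negligible error, $\Sigma^{\rm lin}=\Sigma_0+\sigma_0^2\Psi H\Psi^\top$. The Woodbury and determinant identities give
$$\mathcal E(\omega)-\mathcal E(\omega^0)=b^\top H^{1/2}M^{-1}H^{1/2}b-\log\det M+o_P(1),\tag{11}$$
where
$$M=I+H^{1/2}\Gamma H^{1/2},\qquad\Gamma=\sigma_0^2\Psi^\top\Sigma_0^{-1}\Psi,\qquad b=\sigma_0\Psi^\top\Sigma_0^{-1}y.$$
They also give $\Delta(\omega)-\Delta(\omega^0)=\log\det M+o_P(1)$. This step has not used independence of the inputs.

*Step 2 (decoupling).* By independence, the components of $e$ and of the $\zeta_je$ form an orthonormal system in $V$. Hence, in operator norm,
$$\Psi^\top\Psi=I+O^*(n^{-1/2}),\qquad\Pi_u\Psi=O^*(n^{-1/2}).$$
Up to a negligible error, $\Sigma_0^{-1}=\sigma^{-2}(I-\Pi_u)+\Pi_u\Sigma_0^{-1}\Pi_u$. Also $|(I-\Pi_u)f|=O(n^{-3/2})$. Both $|\Pi_u\varepsilon|$ and, by (10), $|\Sigma_0^{-1}\Pi_uy|$ are $O^*(1)$. Since $|\sigma^2-\sigma_0^2|\le n^{-1/3}$, we get
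$$\Gamma=I+O^*(n^{-1/3}),\qquad b=\Psi^\top\varepsilon/\sigma_0+O^*(n^{-1/3}).$$
So $M$ lies between $\{1\pm O^*(n^{-1/3})\}(I+H)$ in the Loewner order. We have $H(I+H)^{-1}\preceq I$ and $|b|=O^*(1)$, and the dimension is at most $N$. We may therefore replace $M$ by $I+H$, and $b$ by $\Psi^\top\varepsilon/\sigma_0$, in each term of (11).

*Step 3 (coupling).* We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Let $X_i$ be independent centred vectors in $\mathbb R^k$, let $\delta>0$, and put $\beta=k\delta^{-3}\sum_i\mathbb E|X_i|^3$. Then $\sum_iX_i$ can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $C\beta(1+|\log\beta|/k)$.

Condition on $(u_i,y_i)_{i\le n}$ and the pilot sample, which fixes $\varepsilon$. Then $\Psi^\top\varepsilon/\sigma_0$ is a sum of independent centred vectors, with covariance
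$$\Gamma_0=I_{|J|}\otimes\frac1{n\sigma_0^2}\sum_i\varepsilon_i^2e(u_i)e(u_i)^\top=I+O^*(n^{-1/2}).$$
Their third moments sum to $O^*(n^{-1/2})$. With $\delta=n^{-1/8}$ we have $\beta=O^*(n^{-1/8})$. Let $\xi=(\xi_j)_{j\in J}$ be the coupled Gaussian vector multiplied by $\Gamma_0^{-1/2}$, which exists almost surely. Its conditional law is standard normal, so it is independent of the conditioning variables. Moreover $|\Psi^\top\varepsilon/\sigma_0-\xi|=O^*(n^{-1/8})$, and neither vector depends on $\omega$. This proves (i).

*Step 4 (gain in fit).* We claim that, for every $\omega$ with $\omega^0$ adequate,
$$Q(\omega^0)-Q(\omega)\le O_P(1)\,\rho(\theta).\tag{12}$$
We may assume $Q(\omega)\le Q(\omega^0)$. Let $g$ attain $Q(\omega)$, and put $g^\circ=g-\bar g$. Adequacy and (6) give $\sigma^2Q(\omega^0)\le|\varepsilon|^2+O^*(1)$. So $n\|f-g\|^2=O^*(1)$, by (6) and (5).

By (9), both $n\|f-\bar g\|^2$ and $n\|g^\circ\|^2$ are $O^*(1)$. These two functions are orthogonal, so (5) gives $(f-\bar g)^\top g^\circ=o_P(1)$. Using $\bar g$ as a candidate in $Q(\omega^0)$, and (9) again,
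$$\sigma^2\{Q(\omega^0)-Q(\omega)\}\le|y-\bar g|^2-|y-g|^2=2\varepsilon^\top g^\circ-|g^\circ|^2+o_P(1).$$
Averaging over $z$ maps the grid space $\mathcal P$ of Lemma 2(b) into itself. Hence $g^\circ$ is uniformly within $O(n^{-2})$ of $\mathcal P$, and the right side is at most $|\Pi_{\mathcal P}\varepsilon|^2+o_P(1)$. Now (7) proves (12).

*Step 5 (cost in the determinant).* Suppose $\eta\theta_j\ge n^{-3/4}$ for some $j\in J$. We claim that
$$\Delta(\omega)-\Delta(\omega^0)\ge c\rho(\theta)L.\tag{13}$$
If $\rho(\theta)\ge C_1\rho(\tau)$ for a large constant $C_1$, this follows from (8).

Otherwise, let $\omega'$ be $\omega^0$ with $\theta_j=n^{-3/4}/\eta$. The matrix $\Sigma_\omega$ is the entrywise product of $\Sigma_{\omega'}$ with a correlation matrix. By Oppenheim's inequality, such a product cannot decrease the determinant, so $\Delta(\omega)\ge\Delta(\omega')$. Steps 1 and 2 give
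$$\Delta(\omega')-\Delta(\omega^0)=\log\det(I+hT_\tau)+o_P(1),\qquad h\ge cn^{1/4}.$$
The eigenvalue count for $T_\tau$ makes this at least $c\rho(\tau)L\ge(c/C_1)\rho(\theta)L$, which proves (13). Together, (12) and (13) prove (ii). ∎

### A.5 The reference law

**Lemma 3.** Let $T\succeq0$ be nonzero, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

(a) $\mathbb P\{\sup_{h\ge h_0}F_T(h;\xi)\ge0\}\le\prod_l(1+h_0\lambda_l)^{1/4}(1+h_0\lambda_l/2)^{-1/2}$, and each factor is at most one.

(b) $\liminf_{\delta\downarrow0}\inf_TS_T(\delta)\ge\pi_*$.

(c) For $\delta>0$, $S_T$ is Lipschitz on $[\delta,\infty)$, with a constant depending only on $\delta$.

(d) If $\lambda_1^2/\sum_l\lambda_l^2\to0$, then $\Lambda(T;\xi)$ converges in law to $\max\{N(0,1),0\}^2$.

*Proof.* (a) Apply Theorem 1(a) to $I+hT$ with $k=1$, and use $\min(1,Z)\le Z^{1/2}$. The product is $\mathbb EZ_{h_0}^{1/2}$.

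For the rest, rescale so that $\sum_l\lambda_l^2=1$. Put $Y=\sum_l\lambda_l(\xi_l^2-1)$ and $Y_2=\sum_l\lambda_l^2\xi_l^2$.

(b) We have $F_T(h;\xi)\ge hY-h^2Y_2$, so $\Lambda\ge Y_+^2/(4Y_2)$. For any convex combination $X$ of independent $\chi^2_1$ variables and any $a<1$, it is known that $\mathbb P(X<a)\le\mathbb P(\chi_1^2<a)$ (Székely and Bakirov, 2003; Roosta-Khorasani et al., 2015). Letting $a\uparrow1$ gives $\mathbb P(Y\ge0)\ge\pi_*$. Since $Y$ is a Gaussian polynomial of degree two and variance two, Carbery and Wright (2001) give $\mathbb P(|Y|\le\epsilon)\le C\sqrt\epsilon$. Also $\mathbb P(Y_2>1/\epsilon)\le\epsilon$. Hence $S_T(\epsilon^3/4)\ge\pi_*-C\sqrt\epsilon$.

(c) The function $\Lambda(T;\cdot)$ is convex. By Prékopa's theorem, $t\mapsto\log\mathbb P(\Lambda\le t)$ is concave. It is nondecreasing and nonpositive, and by Theorem 1 it is at least $\log(1-e^{-\delta/4})$ at $t=\delta/2$. This bounds its slope on $[\delta,\infty)$, and hence that of $S_T$.

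(d) Here $Y\Rightarrow N(0,2)$ and $Y_2\to1$ in probability. On $[0,h_0]$, Taylor expansion gives $F_T(h;\xi)=hY-h^2/2+o_P(1)$ uniformly. The bound in (a) tends to $e^{-h_0^2/16}$. Let $h_0\to\infty$, and note that $\sup_{h\ge0}(hY-h^2/2)=Y_+^2/2$. ∎

### A.6 Proof of Theorem 3

(i) By Lemma 1 and (9), $\tilde\omega^0$ and $\tilde\omega[0]$ are adequate with probability tending to one. Also $\max_{l\in J}\tilde\eta\tilde\theta_l\le n^{-2/3}$ with probability tending to one. This is trivial for the constrained fit. For the pilot fit it follows from Theorem 2(ii) at sample size $n'$. In both cases $\tilde\omega$ is independent of the $\xi_j$.

For $\tilde\eta t\le n^{-2/3}$, subtracting two instances of Theorem 2(i) gives
$$\mathcal E(\tilde\omega[t])-\mathcal E(\tilde\omega[0])=F_{T_{\tilde\tau}}(h;\xi_j)+o_P(1),$$
where $h$ ranges over $[0,v_jn^{1/3}/\sigma_0^2]$. For larger $t$, the left side is negative with probability tending to one, by Theorem 2(ii) with $\{j\}$ in place of $J$. For larger $h$, the same is true of $F_{T_{\tilde\tau}}$, by Lemma 3(a) and $\lambda_1\ge n^{-1/20}/2$. Taking suprema proves (i).

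(ii) For $t>\delta>0$, part (i) and Theorem 1 give $\mathbb P(\Lambda_j\ge t)\le e^{-(t-\delta)/2}+o(1)$. This proves the claim for $p_j$.

For $p_j^*$, write $T=T_{\tilde\tau}$ and $\hat T=K_{\tilde\omega}/(n\tilde\eta)$. By the expansion in Step 1 of §A.4, $\hat T$ is within $O(|\tilde\theta_J|)$ of $K_0/(n\tilde\eta)$ in trace norm. Up to a negligible error, the latter has the nonzero eigenvalues of $T^{1/2}\{I+O^*(n^{-1/2})\}T^{1/2}$. So the ordered eigenvalues of $\hat T$ and $T$, padded with zeros, are within $O^*(n^{-1/2})$ in $\ell^1$.

Realize $F_{\hat T}$ and $F_T$ in their eigenbases with one Gaussian sequence. Their expected maximal difference on $[0,n^{1/3}]$ is at most $2n^{1/3}$ times that $\ell^1$ distance. Larger $h$ are excluded by Lemma 3(a). With Lemma 3(c), this gives $\sup_{t\ge\delta}|S_{\hat T}(t)-S_T(t)|=o_P(1)$ for each $\delta>0$.

Fix $\alpha<\alpha'<\pi_*$. By Lemma 3(b), choose $\delta$ so that every reference tail is at least $\alpha'$ at $\delta$. Put $p^\circ=S_T(\Lambda(T;\xi_j))$. Then (i) and Lemma 3(c) give
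$$\min(p_j^*,\alpha')-\min(p^\circ,\alpha')=o_P(1).$$
Continuity of $S_T$ on $(0,\infty)$ gives $\mathbb P(p^\circ\le a)=a$ for all $a<\alpha'$. Hence $\mathbb P(p_j^*\le\alpha)\to\alpha$.

(iii) If some ARD fit has $\hat\theta_J=0$, then the constrained fit is also a global maximizer. So $\Lambda_j=0$ for all $j\in J$ at that fit. By (i), conditional independence and Lemma 3(b), this has probability at most $(1-\pi_*)^{|J|}+o(1)$. The first claim is the case $J=\{j\}$.

(iv) Fix $\tau_0<\infty$, and suppose an adequate $\omega^0$ has $\max_l\tau_l\le\tau_0$. Apply (4) with $q=1$ and $r=\lceil C'L/\log L\rceil$, for $C'$ large. It approximates the function supplied by adequacy within $1/n$, so $d_r\le CNn^{-1/2}\le n^{-1/3}$. For large $n$ this contradicts $\liminf d_r^{1/r}>0$. Hence $\max_l\tilde\tau_l\to\infty$ in probability.

Put $\gamma=\prod_l(1+\tilde\tau_l)^{-1/2}$, so that $\gamma\to0$. By (A1),
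$$\lambda_1\le\sup_u\mathbb E_{u'}c_{\tilde\tau}(u,u')\le C\gamma,\qquad\mathbb E_{u,u'}c_{\tilde\tau}(u,u')^2\ge c\gamma .$$
The last expectation equals $\sum_l\lambda_l^2$ up to a negligible error. So $\lambda_1^2/\sum_l\lambda_l^2\le C\gamma$. Apply Lemma 3(d) conditionally on $\tilde\tau$. ∎

### A.7 Proof of Proposition 1

Let $k=\lfloor n^{1/(4s)}\rfloor$, $\phi(u)=\sin(\pi ku)$ and $\sigma_0=1$. Take $f=Ln^{-1/2}\phi(u)$, and give $(u,z)$ the density $\{1+z\phi(u)/2\}/4$. Assumption 1 holds for large $n$. Both marginals are uniform, and $\mathbb E(z\mid u)=\phi(u)/6$.

*Step 1 (the constrained fit misses $f$).* Let $\hat g$ attain $Q(\tilde\omega)$. Since $|f|\le L$, Lemma 2(b) and (7) give
$$|y-\hat g|^2\ge|y|^2-|\Pi_{\mathcal P}y|^2-o_P(1)\ge|\varepsilon|^2-O_P(1)\{\rho(\tilde\tau)+L^2\}.$$
At $\eta=\sigma^2=1$ and $\theta=0$, the candidate $g=0$ gives $-\mathcal E\le|\varepsilon|^2+O_P(L^2)$. Comparing the two fits as in §A.3, and using the lower bound in (8), gives $\rho(\tilde\tau)=O_P(L)$. Hence $\tilde\tau=O_P(L)$.

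By (4), $\hat g$ is negligibly far from a polynomial $P$ of degree at most $L^2$. Integration by parts and Markov's polynomial inequality give $|\langle\phi,P\rangle|\le CL^6\|P\|/k$. So (5) gives $f^\top\hat g=o_P(1)(1+|\hat g|)$. By (7), $\varepsilon^\top\hat g\le O_P(\sqrt L)(1+|\hat g|)$. The posterior mean satisfies $|\hat g|^2\le y^\top\hat g$. Therefore $|\hat g|=O_P(\sqrt L)$.

*Step 2 (the null input detects $f$).* By Lemma 1 we may use (11), with $h=1$ and $T=T_{\tilde\tau}$. With probability tending to one, $\Psi$ and $\Gamma$ have bounded operator norms. Also $\operatorname{tr}T\le1$. Hence
$$\Lambda_2\ge c\,|T^{1/2}\Psi^\top(f+\varepsilon-\hat g)|^2-O_P(1).$$
The contribution of $\hat g$ to the norm is $O_P(\sqrt L)$. So is that of $\varepsilon$, by Lemma 2(b) and the union bound (7) applied to the spaces $z\mathcal P$.

By (5), $\Psi^\top f=(\sqrt3/6)L\,\mathbb E(\phi^2e)+o_P(1)$. Divide $[-1,1]$ into $\lceil1+\sqrt{\tilde\tau}\rceil$ equal cells. Within each cell $c_{\tilde\tau}\ge e^{-2}$, so Cauchy–Schwarz gives
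$$\mathbb E\{\phi^2(u)c_{\tilde\tau}(u,u')\phi^2(u')\}\ge c(1+\tilde\tau)^{-1/2}.$$
The contribution of $f$ is thus at least $cL(1+\tilde\tau)^{-1/4}-o_P(1)$. This is of order at least $L^{3/4}$, so it dominates the other two, and $\Lambda_2\to\infty$. ∎

### A.8 Proof of Theorem 4

Suppose first that $U^\top f=0$. Then $w/|w|$ is uniform on the sphere. It is independent of $|w|$, the projection of $y$ on $\mathcal V_j$ and the pilot sample, and hence of $G$. Since $R_h$ depends on $w$ only through its direction, Theorem 1(b) applies conditionally and gives level $\alpha$.

For general $f$, compare with the mean $f-UU^\top f$. The two laws differ by a Gaussian shift of standardized length $|U^\top f|/\sigma_0$. The Neyman–Pearson lemma gives the stated bound. ∎

### A.9 Proof of Corollary 1

*Error control.* For a null input, Jackson's theorem gives $|U^\top f|=O(n^{-3/2})$. By Theorems 3 and 4, every null p-value is at most $a$ with probability at most $a+o(1)$, for each fixed $a\le\alpha$. The bounds of Holm and of Benjamini and Yekutieli (2001) hold under arbitrary dependence. They use this property at finitely many thresholds, since $D$ is fixed.

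*Power.* Let $\delta_j$ be the $L^2$ distance from $f$ to the functions that do not involve $x_j$. Let $\phi$ be $f$ minus its Lebesgue average over $x_j$, so that $\|\phi\|_{L^2}\le C\delta_j$. The interpolation inequality
$$\|\phi\|_{H^1}\le C\|\phi\|_{L^2}^{1-1/s}\|\phi\|_{H^s}^{1/s}$$
gives $\nu_j\le C\delta_j^{2-2/s}$. Since $1/s\le\kappa/2$, the condition $\nu_j\ge n^{-1+4\kappa D}$ forces $n\delta_j^2\ge N^3$.

By (5) and (6), with probability tending to one, every regular $g$ that does not involve $x_j$ satisfies $|y-g|^2\ge|\varepsilon|^2+cN^3$. This lower bound applies to $\tilde\sigma^2Q(\tilde\omega[0])$ and to $|w|^2$. On the other hand, adequacy and (8) give
$$\tilde\sigma^2Q(\tilde\omega)\le|\varepsilon|^2+O_P(N^2),\qquad\Delta(\tilde\omega)\le CNL.$$
Hence $\Lambda_j\ge cN^3$, and $p_j^*\le p_j\to0$.

For the restricted ratio, take $h=\tilde\sigma^{-2}$. Then
$$w^\top(I+hG)^{-1}w=\min_g\{|U^\top(y-g)|^2+\tilde\sigma^2\|g\|_{\tilde\omega}^2\}\le\tilde\sigma^2Q(\tilde\omega),$$
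and $\log\det(I+hG)\le\Delta(\tilde\omega)$. Since $r\ge n-N$ and $N^3=o(n)$, (2) gives $\log R_h\ge cN^3$, so $p_j^R\to0$. Both procedures select every input whose p-value tends to zero. ∎
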